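# The Price of a Dense Neighborhood: Minimax Rates for an Edge of a Spectral Differential Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A change in connectivity between two multivariate time series can be measured by the difference of their inverse spectral densities. Hellstern, Kim and Shojaie recently gave confidence intervals of length about $T^{-1/4}$ for one entry of this difference. They require the sparsity $s$ of the difference and the sparsity $s_v$ of a de-biasing direction to be below $T^{1/4}$, and they ask whether dependence on $s_v$ is unavoidable. We find the optimal length, up to logarithmic factors, for two independent series of length $T$ and polynomial dimension that satisfy their coordinatewise dependence condition and are well conditioned at the target frequency. For $s\le T^{c}$ with $c<2/5$, and with no upper limit on $s_v$, the optimal length is $\sqrt{\min(s,s_v)/T}$. If the difference also has bounded $\ell_1$ norm, it is $T^{-1/2}\min(s_v^{1/4},s^{1/3})$. We also find the rate for every intermediate $\ell_1$ bound and for Gaussian series. Thus $s_v$ carries a polynomial price that no procedure escapes, but this price is capped by a power of $s$.

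## 1 Introduction

In neuroscience and other fields, the dependence among the channels of a recording is often summarized frequency by frequency. The inverse spectral density is a natural summary, since its zeros mark the pairs of channels with no partial coherence. When recordings are made under two conditions, the difference $\Delta$ of the two inverses describes how the network changed. This difference may be sparse even if neither network is.

Hellstern, Kim and Shojaie (2026), henceforth HKS, developed inference for one entry $\Delta_{ij}$ by de-biasing a D-trace estimator along a direction $v^*$. Their conditions on tails and temporal dependence concern one coordinate at a time. They use Welch's estimator with a window of size about $\sqrt T$ and obtain intervals of length about $T^{-1/4}$. Their guarantee requires
$$s_{\rm tot}=\|\Delta\|_1\|v^*\|_1+\|\Delta\|_0+\|v^*\|_0=o(T^{1/4}).$$
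For their scalable procedures, $\|v^*\|_0$ is essentially the product of the degrees of $i$ and $j$ in the two underlying networks. HKS leave open whether every procedure must pay for these degrees. They also remark that $v^*$ enters their bound through de-biasing rather than through temporal dependence.

Earlier work does not settle the question. The lower bounds of Ren et al. (2015), Cai and Guo (2017) and Bradic et al. (2022) concern one sample of independent Gaussian observations. The two-sample procedures of Xia et al. (2015) and Kim et al. (2021) assume sparsity beyond that of the difference. Krampe and Paparoditis (2022) and Deb et al. (2026) give inference for a single spectral network, and Wang et al. (2026) study its estimation. The last two papers control the spectral density in operator norm at all frequencies, which coordinatewise conditions do not do. We know of no earlier lower bound for the problem of HKS.

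Our main result, Theorem 2, gives the minimax length up to logarithms in terms of bounds $\|\Delta\|_0\le s$, $\|v^*\|_0\le s_v$ and $\|\Delta\|_1\le R$. It assumes independent series of polynomial dimension, the dependence condition of HKS, and eigenvalues bounded above and below at the target frequency. The table shows $\sqrt T$ times the minimax length in the two extreme cases for $R$.

| | All series | Gaussian series |
|---|---|---|
| $R=\infty$, $s\le T^c$, $c<2/5$ | $(s\wedge s_v)^{1/2}$ | $(s\wedge s_v)^{5/12}\wedge(s\vee s_v)^{1/4}$ |
| $R=1$, $s\le T^c$, $c<1/2$ | $s_v^{1/4}\wedge s^{1/3}$ | $s_v^{1/4}\wedge s^{1/3}$ |

Under these assumptions, the length $T^{-1/4}$ can be improved to $\sqrt{s_{\rm tot}/T}$ throughout the sparsity range of HKS, and no further, apart from logarithms.

The Gaussian lower bounds come from temporal dependence. We add to $k$ neighbors of node $i$ a common factor whose spectrum vanishes at the target frequency. This leaves both networks at that frequency unchanged, along with the asymptotic variance of HKS. However, only a band of width $k^{-1/2}$ remains informative about the edge. The matching upper bounds use a de-biasing direction that need not be close to $v^*$.

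Section 2 states the problem and Section 3 describes the estimator. Section 4 presents the results, and Section 5 discusses their limits. All proofs are in the appendix.

**Notation.** The norms $\|\cdot\|_q$, $q\in\{0,1,2,\infty\}$, are entrywise, $\langle\cdot,\cdot\rangle$ is the trace inner product, and $\dagger$ is the conjugate transpose. We write $\|\cdot\|_{L_q}$ for norms of random variables, and
$$|u|_b=\|u\|_2+\|u\|_1/b .$$
We write $x\lesssim y$ for $x\le Cy$ and $x\lessapprox y$ for $x\le(\log T)^Cy$. Constants depend only on the fixed quantities $\omega,A,\alpha,\rho,M,\mu$ introduced below, and $T$ is sufficiently large in terms of these. A quantity is *negligible* if it is $O(T^{-C})$ for every $C$.

## 2 Problem

We observe $T$ consecutive values of each of two independent, centered, stationary series $X_{1,t},X_{2,t}\in\mathbb R^p$, where $T\le p\le T^A$. Fix $\omega\in[0,\pi]$. With $\Gamma_l(h)=\mathbb E X_{l,t+h}X_{l,t}^\top$, put
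$$F_l=\sum_{h\in\mathbb Z}e^{-\imath\omega h}\Gamma_l(h),\qquad \Delta=F_1^{-1}-F_2^{-1}.$$
We omit the usual factor $1/(2\pi)$. The target is $\Delta_{ij}$ for given $i\ne j$. Fix $\alpha\ge1/2$, $\rho\in(0,1)$ and $M\ge10\rho^{-2}$.

**Assumption 1.** Each series has the form $X_t=H(\varepsilon_t,\varepsilon_{t-1},\dots)$ with i.i.d. innovations. Let $\delta_{q,\nu}(h)$ be the $L_q$ norm of the change in the coordinate $X_{h,\nu}$ when $\varepsilon_0$ is replaced by an independent copy (Wu, 2005). For all $\nu$, all $q\ge2$ and all $h_0\ge0$,
$$\sum_{h\ge h_0}\delta_{q,\nu}(h)\le Mq^\alpha\rho^{h_0}.$$

**Assumption 2.** The eigenvalues of $F_1$ and $F_2$ lie in $[1/M,M]$.

Assumption 1 is the dependence condition of HKS with a uniform constant. The upper eigenvalue bound in Assumption 2 is not among their conditions. It strengthens our lower bounds and restricts our upper bounds.

One of the two asymmetric D-trace losses of HKS has direction $v^*=F_1^{-1}e_i\otimes F_2^{-1}e_j$, up to conjugation. The other is obtained by exchanging the samples. For $s,s_v\ge100$ and $R\in[1,\infty]$, let $\mathcal P=\mathcal P(s,s_v,R)$ be the class of pairs satisfying Assumptions 1 and 2 and
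$$\|\Delta\|_0\le s,\qquad \|v^*\|_0=\|F_1^{-1}e_i\|_0\,\|F_2^{-1}e_j\|_0\le s_v,\qquad \|\Delta\|_1\le R .$$
Let $\mathcal G=\mathcal G(s,s_v,R)$ be its Gaussian subclass. HKS compute these norms in a real representation, which changes them by bounded factors.

The minimax radius of a 95% confidence set over a class $\mathcal C$ is
$$\mathcal R(\mathcal C)=\inf\Big\{x:\ \text{some estimator }\hat\theta\text{ has }\sup_{\mathcal C}\mathbb P(|\hat\theta-\Delta_{ij}|>x)\le0.05\Big\}.$$
Estimators may be randomized and may depend on the parameters of the class. The answer will be expressed through the window sizes
$$B_0=s_v^{1/2}\wedge(s^2\bar R)^{1/3},\qquad B_{\mathcal P}=B_0+(s_v\wedge\bar R^2),\qquad B_{\mathcal G}=B_0+(s_v^{5/6}\wedge\bar R),$$
where $\bar R=R\wedge\sqrt s$. We work in the range
$$s^2\bar R\le T^{1-\mu}\quad\text{for a fixed }\mu>0, \tag{1}$$
which places no restriction on $s_v$.

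## 3 Method

Let $\Sigma_l\in\mathbb R^{2p\times2p}$ be the realification $\left[\begin{smallmatrix}\operatorname{Re}F_l&-\operatorname{Im}F_l\\ \operatorname{Im}F_l&\operatorname{Re}F_l\end{smallmatrix}\right]$. When describing and analyzing the estimator, we also write $\Delta$ for $\Sigma_1^{-1}-\Sigma_2^{-1}$, so that $\Sigma_1\Delta\Sigma_2=\Sigma_2-\Sigma_1$. We estimate its $(i,j)$ entry, which is the real part of the target. For the imaginary part, replace $i$ by $p+i$.

Set $(\gamma,\gamma')=(2,1)$ for $\mathcal P$ and $(\gamma,\gamma')=(1,5/6)$ for $\mathcal G$.

### 3.1 Welch's estimator with two tapers

Split each series into three segments of length $\lfloor T/3\rfloor$, and let $m=\lceil\log^2T\rceil$. To use *window $x$* on a segment, put $B=\lceil x\rceil\vee m$ and cut the segment into $n\asymp T/B$ blocks of length $8B$. Number the times within a block by $t=1,\dots,8B$, and define
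$$\phi_t=B^{-1/2}(1-|t/B-5|)_+,\qquad \psi_t=B^{-1/2}\{1\wedge(3-|t/B-5|)_+\}.$$
Let $J_\phi=\sum_t\phi_te^{-\imath\omega t}X_t$, and define $J_\psi$ likewise.

The *block matrix* $Y$ is the realification of $J_\phi J_\psi^\dagger$ plus a matrix of independent uniform variables on $[-1/T,1/T]$. The added noise serves only to simplify a coupling argument. Write $S_l$ for the average of the block matrices of series $l$ on the segment in use.

The tapers satisfy $\sum_t\phi_t\psi_{t-h}=1$ for $|h|\le B$. Thus $S_l$ is a version of the estimator of Welch (1967) with the flat-top property of Politis and Romano (1995).

### 3.2 Projection directions without sparsity

As Javanmard and Montanari (2014) observed, de-biasing needs only an approximate solution of the equation that defines the direction. Given block matrices $Y_1,\dots,Y_n$, a basis vector $e$ and an accuracy parameter $\ell\ge1$, start from $\theta_0=0$ and compute
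$$a_t=\frac{\sinh\theta_t}{2p},\qquad \theta_{t+1}=\theta_t-\frac{\ell}{n}(Y_{t+1}a_t-e),\qquad \hat a=\frac1n\sum_{t=0}^{n-1}a_t . \tag{2}$$
Here $\sinh$ acts on each coordinate. This is an averaged exponentiated-gradient recursion (Kivinen and Warmuth, 1997; Ghai et al., 2020).

### 3.3 The de-biased estimator

**Algorithm 1** (used when $\bar R^\gamma\le s_v^{\gamma'}$).

1. On segment 1, with window $\bar R$, compute the estimator of Zhao et al. (2014),
$$\hat\Delta\in\arg\min\{\|D\|_1:\ \|S_1DS_2-S_2+S_1\|_\infty\le\lambda\}.$$
Here $\lambda=(\log T)^{C_1}\sqrt{\bar R/T}$ for a large constant $C_1$.
2. On segment 2, use window $B_0$. Put $\ell_*=(s^2\bar R/B_0)^{1/2}$ and $Q=\lfloor\log_2\ell_*\rfloor$. For $q=0,\dots,Q$, run (2) with $\ell=2^q$. Call the output $\hat a_q$ for series 1 with $e=e_i$, and $\hat b_q$ for series 2 with $e=e_j$. With $\hat a_{-1}=0$, form the Smolyak (1963) combination
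$$V=\sum_{q=0}^Q(\hat a_q-\hat a_{q-1})\,\hat b_{Q-q}^\top .$$
3. On segment 3, with window $B_0+\bar R^\gamma$, output
$$\tilde\Delta_{ij}=\hat\Delta_{ij}-\langle V,\ S_1\hat\Delta S_2-S_2+S_1\rangle .$$

**Algorithm 2** (used when $s_v^{\gamma'}<\bar R^\gamma$).

1. On segment 1, with window $\sqrt{s_v}$, let $\check a$ minimize $\|a\|_1$ subject to $\|S_1a-e_i\|_\infty\le(\log T)^{C_1}s_v^{1/4}T^{-1/2}$.
2. On segment 2, with window $s_v^{5/6}$, run (2) for series 1 with $e=e_j$ and $\ell=s_v^{5/6}$. Call the output $\hat b$.
3. On segment 3, with window $s_v^{\gamma'}$, estimate $(\Sigma_1^{-1})_{ij}$ by $\check a_j-\hat b^\top(S_1\check a-e_i)$.
4. Repeat these steps for series 2 with $i$ and $j$ exchanged, and output the difference $\tilde\Delta_{ij}$ of the two estimates.

If a linear program is infeasible, its output is taken to be zero.

## 4 Theoretical Results

We first bound the error of the estimator. We then construct pairs of series that no procedure can reliably distinguish, and combine the two bounds.

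### 4.1 Accuracy of the de-biased estimator

The first lemma shows how long a window must be before a dense projection of a block matrix behaves like a single entry.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold. Take $\gamma=2$, or $\gamma=1$ if the series are Gaussian. The joint law of all block matrices is within negligible total variation distance of a law under which they are independent, and identically distributed within each segment of each series. Under this law, a block matrix $Y$ of series $l$ with window $B$ satisfies $\mathbb EY=\Sigma_l$, $\|Y\|_\infty\lessapprox1$ surely, and*
$$\|u^\top Yv\|_{L_2}\lessapprox\min\big\{|u|_{B^{1/\gamma}}|v|_B,\ |u|_B|v|_{B^{1/\gamma}}\big\}\quad\text{for all }u,v\in\mathbb R^{2p}. \tag{3}$$

The second lemma controls the residual of (2) at the population level, with no sparsity assumption.

**Lemma 2.** *Let $Y_1,\dots,Y_n$ be i.i.d. as in Lemma 1, with mean $\Sigma$ and window $B$. Put $a^*=\Sigma^{-1}e$ and $\kappa=\ell\wedge(1+\|a^*\|_1)$. If $\kappa\lesssim B$ and $\ell^2\le nT^{-\mu/2}$, then with probability $1-O(\log^{-3}T)$,*
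$$\|\hat a\|_2\lessapprox1,\qquad\|\hat a\|_1\lessapprox\kappa,\qquad\|\Sigma\hat a-e\|_\infty\lessapprox1/\ell .$$

**Theorem 1.** *Assume (1), and let $\mathcal C$ be $\mathcal P$ or $\mathcal G$. Uniformly over $\mathcal C$, with probability $1-O(\log^{-2}T)$,*
$$|\tilde\Delta_{ij}-\Delta_{ij}|\lessapprox\sqrt{B_{\mathcal C}/T}.$$

The proofs are in Appendices A–C.

The value of $B_0$ reflects a trade-off. A direction with $\ell_1$ norm $B$ leaves a residual of $1/B$ and calls for a window of size $B$. The initial estimator has $\ell_1$ error about $s\sqrt{\bar R/T}$. Bias and noise therefore balance at $B=(s^2\bar R)^{1/3}$. The exact direction has $\ell_1$ norm $O(\sqrt{s_v})$, so there is no need to go beyond that value.

### 4.2 Pairs of series that cannot be distinguished

Say that a class *hides a gap $x$* if it supports two priors with the following properties:

- The values of $\Delta_{ij}$ on the two supports are at distance at least $x$.
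- The two mixture laws of the data are within total variation distance $1/2$.

In that case $\mathcal R\ge x/2$, since a smaller radius would give a test between the priors with total error at most $0.1$. Confidence sets of random size do no better. Under the first mixture, a uniformly valid 95% set meets both sets of values with probability at least $0.4$, and then its diameter is at least $x$.

Choose disjoint sets of channels $K$ and $W$, not containing $i$ or $j$, of sizes $k\ge r\ge1$. Put $u=\mathbf 1_K/\sqrt k$, $w=\mathbf 1_W/\sqrt r$ and $c=1/10$. For $\beta\in\mathbb R^K$ with $\|\beta\|_1\le1/10$, let $\bar\beta=u^\top\beta$ and $x=\beta-c^2\bar\beta u$. Define
$$\begin{aligned}
G_\beta&=I_p+c(e_iu^\top+ue_i^\top)+c(e_jw^\top+we_j^\top)+xw^\top+wx^\top,\\
G_\beta^{[i]}&=G_\beta-c(e_iu^\top+ue_i^\top)-c^2uu^\top,\\
G_\beta^{[j]}&=G_\beta-c(e_jw^\top+we_j^\top)-c^2ww^\top .
\end{aligned}$$
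The networks of the last two matrices are obtained from that of $G_\beta$ by disconnecting node $i$ or node $j$. We use two designs:
$$\text{I}:\ (F_1,F_2)=(G_\beta,G_\beta^{[j]}),\qquad\text{II}:\ (F_1,F_2)=(G_\beta^{[i]},G_\beta).$$

The *notched series* for a design are
$$X_{l,t}=N_{l,t}+\xi_{l,t}\mathbf 1_K+\xi'_{l,t}\mathbf 1_W,\qquad N_{l,t}\overset{\text{i.i.d.}}{\sim}\mathcal N(0,F_l). \tag{4}$$
All the processes on the right are independent. Each scalar factor is a copy of $\chi_t-2\cos(\omega)\chi_{t-1}+\chi_{t-2}$, where $\chi_t$ is standard Gaussian white noise. For $\omega\in\{0,\pi\}$ we use $\chi_t-\cos(\omega)\chi_{t-1}$ instead.

The factors have zero spectral density at $\omega$, so (4) has spectral density $F_l$ there. Also, $\sum_h\delta_{q,\nu}(h)\le7\sqrt q$ and $\delta_{q,\nu}(h)=0$ for $h\ge3$. Hence Assumption 1 holds for all $k$ and $r$.

**Proposition 1.** *Let $1\le k\le T^{2/3}$. The class $\mathcal G(2k+5,k+3,1)$ contains two notched pairs whose data laws are within total variation distance $1/2$. One has $\Delta_{ij}=0$, and the other has $|\Delta_{ij}|\gtrsim k^{1/4}T^{-1/2}$.*

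Here and in Proposition 3, the classes are defined as in Section 2 even if their first two arguments are below 100.

The example involves only $k+3$ channels. Deleting the factors in (4) leaves $F_1$, $F_2$, $\Delta$ and $v^*$ unchanged, but makes the data i.i.d. Gaussian. Inverting the sample covariance matrices of these channels then gives error $O_{\mathbb P}(T^{-1/2})$. The loss of $k^{1/4}$ is therefore caused by temporal dependence.

The next proposition obtains nearly the same gap from a much sparser $\beta$.

**Proposition 2.** *Let $L=\lceil\log T\rceil$, $L^{10}\le k\le T^{2/3}$ and $1\le r\le k$. In either design, the notched pairs with $\|\beta\|_0\le k^{3/4}r^{-1/4}$ hide a gap of order $k^{1/4}T^{-1/2}L^{-2}$.*

The proof reduces the problem to estimating a common shift of sparse normal means. This is the empirical-null problem of Cai and Jin (2010) and Kotekal and Gao (2024), whose rate is known. We give a short moment-matching argument in the style of Cai and Low (2011), because we need priors with bounded support.

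Without Gaussianity, rare bursts that strike many channels at once create a second obstruction.

**Proposition 3.** *Let $1\le k\le\sqrt T$. The class $\mathcal P(4k+3,2k+2,\sqrt k)$ contains two pairs of i.i.d. series whose data laws are within total variation distance $1/2$. One has $\Delta_{ij}=0$, and the other has $|\Delta_{ij}|\gtrsim\sqrt{k/T}$. Both have $s_{\rm tot}\le14k$.*

The three propositions are proved in Appendices D and E.

### 4.3 The minimax rate

**Theorem 2.** *Let $s,s_v\ge100$ and $R\in[1,\infty]$ satisfy (1). For $\mathcal C=\mathcal P$ and for $\mathcal C=\mathcal G$,*
$$\frac1{\log^3T}\sqrt{\frac{B_{\mathcal C}}T}\ \lesssim\ \mathcal R(\mathcal C)\ \lessapprox\ \sqrt{\frac{B_{\mathcal C}}T}.$$

Taking $R=\infty$ and $R=1$ gives the table in Section 1.

The theorem also identifies the smallest usable window. An interval of radius $O(\sqrt{B/T})$, however it is centered, can be uniformly valid over $\mathcal C$ only if $B_{\mathcal C}\lessapprox B$.

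**Corollary 1.** *Let $100\le S\le T^{2(1-\mu)/5}$, and let $\mathcal C_S$ consist of the pairs that satisfy Assumptions 1 and 2 and have $s_{\rm tot}\le S$. Then*
$$\sqrt{S/T}\lesssim\mathcal R(\mathcal C_S)\lessapprox\sqrt{S/T}.$$

At the boundary $S=T^{1/4}$ of the sparsity range of HKS, the optimal length is thus $T^{-3/8}$ up to logarithms. Both results are proved in Appendix F.

## 5 Discussion

In the range (1), the question of HKS has a two-part answer. A restriction on $s_v$ is unnecessary for valid, shrinking confidence intervals. When $s$ is bounded, arbitrarily dense networks cost at most logarithmic factors. When $s$ grows, however, every procedure pays a power of $s_v$ until a saturation point. For $R=1$ this point is $s_v=s^{4/3}$. For $R=\infty$ it is $s_v=s$ in general and $s_v=s^{5/3}$ for Gaussian series.

The lower bounds are consistent with the theorems of HKS, whose windows are much longer than those shown to be necessary here. The notched example uses the fact that sparsity and conditioning are imposed at one frequency only. An operator-norm bound at all frequencies would exclude it. Such a bound would not exclude the example of Proposition 3, whose spectral density is constant.

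Our upper bound has several limitations. It is tuned to the parameters of the class, it leaves logarithmic factors unspecified, and it provides a confidence radius rather than a normal limit. We have not treated the direction of the symmetric D-trace loss or the range beyond (1). Adaptive choice of the window also remains open.

# Appendix

We use the inequality of Freedman (1975). If real martingale differences are bounded by $b$, the probability that their sum exceeds $x$ in absolute value while their predictable variation is at most $v$ is at most $2\exp\{-x^2/(2v+2bx/3)\}$. For independent summands this is Bernstein's inequality.

## A Proof of Lemma 1

The proof combines $m$-dependent approximation (Liu and Wu, 2010) with the martingale decomposition of Gordin (1969). We drop the index $l$.

**1. A bounded $m$-dependent approximation.** Let $X_t^{(h)}=\mathbb E[X_t\mid\varepsilon_{t-h},\dots,\varepsilon_t]$ and $X^{(-1)}_t=0$. Jensen's inequality gives $\|X^{(h)}_{t,\nu}-X^{(h-1)}_{t,\nu}\|_{L_q}\le\delta_{q,\nu}(h)$. Therefore
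$$\|X^{(m)}_{t,\nu}\|_{L_q}\le Mq^\alpha,\qquad\|X_{t,\nu}-X^{(m)}_{t,\nu}\|_{L_q}\le Mq^\alpha\rho^m,\qquad\|\Gamma(h)\|_\infty\lesssim\rho^{|h|}.$$
Clip each coordinate of $X_t^{(m)}$ at level $3Mm^\alpha$, subtract its mean, and call the result $\tilde X_t$. By Markov's inequality with $q=m$, a coordinate is clipped with probability at most $3^{-m}$. Thus $\|\tilde X_t\|_\infty\lessapprox1$, and $\|X_{t,\nu}-\tilde X_{t,\nu}\|_{L_2}$ is negligible.

Let $\tilde F$, $\tilde J_\phi$ and $\tilde J_\psi$ be the quantities computed from $\tilde X$. Since $p\le T^A$, the operator norm of $\tilde F-F$ is negligible. The flat-top property and $B\ge m$ give $\mathbb E\tilde J_\phi\tilde J_\psi^\dagger=\tilde F$. Both tapers vanish on the first $2B$ times of a block, so different blocks use disjoint innovations.

**2. Linear forms.** Fix $u\in\mathbb C^p$, and let $\mathcal F_t$ be the filtration of the innovations. Put
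$$\zeta_t=e^{-\imath\omega t}u^\dagger\tilde X_t,\qquad U_t=\sum_{h=1}^m\mathbb E[\zeta_{t+h}\mid\mathcal F_t],\qquad D_t=\zeta_t+U_t-U_{t-1}.$$
Then $\mathbb E[D_t\mid\mathcal F_{t-1}]=0$. Both $D_t$ and $U_t$ are centered functions of $\varepsilon_{t-m},\dots,\varepsilon_t$, and both are $\lessapprox\|u\|_1$ in modulus.

The partial sums of $\zeta_t$ and $D_t$ differ by a bounded quantity, and $e^{\imath\omega t}D_t$ is stationary. Comparing long-run variances gives $\mathbb E|D_t|^2=u^\dagger\tilde Fu\lesssim\|u\|_2^2$.

Summation by parts yields
$$u^\dagger\tilde J_\phi=\sum_t\{\phi_tD_t+(\phi_{t+1}-\phi_t)U_t\}.$$
We have $|\phi_t|\le B^{-1/2}$ and $|\phi_{t+1}-\phi_t|\le B^{-3/2}$. So the summands are $\lessapprox\|u\|_1/\sqrt B$, and the sum of their variances is $\lessapprox|u|_B^2$. They are independent within each residue class modulo $m+1$. Applying Bernstein's inequality to the real and imaginary parts in each class gives
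$$\|u^\dagger\tilde J_\phi\|_{L_2}\lessapprox|u|_B,\qquad|u^\dagger\tilde J_\phi|\lessapprox|u|_{\sqrt B}\ \text{ except with negligible probability}. \tag{5}$$
The same holds for $\psi$.

If $X$ is Gaussian, then $u^\dagger J_\phi$ is Gaussian. It differs from $u^\dagger\tilde J_\phi$ in $L_2$ by a negligible multiple of $\|u\|_2$. The first bound in (5) then implies the second with $|u|_B$ in place of $|u|_{\sqrt B}$.

**3. Conclusion.** A real bilinear form in the realification of $\tilde J_\phi\tilde J_\psi^\dagger$ equals $\operatorname{Re}(u^\dagger\tilde J_\phi\tilde J_\psi^\dagger v)$ for complex vectors with the same $\ell_2$ norms and no larger $\ell_1$ norms. Apply the $L_2$ bound to one factor and the high-probability bound to the other. The exceptional event contributes negligibly, since the product is always at most $T^C\|u\|_2\|v\|_2$. This proves (3) for this matrix.

By (5) for basis vectors, clipping its entries at a suitable power of $\log T$ changes it with negligible probability. A negligible deterministic shift then makes its mean exactly $\Sigma$. Neither these changes nor the uniform noise affect (3).

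Finally, condition on the innovations. The actual and the modified collections of block matrices are then translates of one uniform distribution on a cube of side $2/T$. Their total variation distance is at most $T/2$ times the $\ell_1$ norm of the translation. The expectation of this bound is negligible. ∎

## B Proof of Lemma 2

Put $\eta=\ell/n$, $g_t=Y_{t+1}a_t-e$ and $d_t=(a_t-a^*)^\top\Sigma(a_t-a^*)$. Define
$$\Phi_t=\frac1{2p}\sum_\nu\cosh\theta_{t,\nu}.$$
Then $\Phi_0=1$, $\|a_t\|_1\le\Phi_t$ and $\|\theta_t\|_\infty\le\log(4p\Phi_t)$. Let $\tau$ be the first time at which $\Phi_t>\kappa\log^4T$, and let $\mathbb E_t$ denote expectation given $Y_1,\dots,Y_t$.

For $t<\tau$ we have $\eta\|g_t\|_\infty\lessapprox\eta\kappa\le\ell^2/n\le T^{-\mu/2}$, and so $\eta\|g_t\|_\infty\le1$. By (3) and $\kappa\lesssim B$,
$$\mathbb E_tg_{t,\nu}^2\lessapprox1+|a_t|_B^2\lessapprox1+d_t . \tag{6}$$
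For $|y|\le1$ we have $\cosh(x+y)\le\cosh x+y\sinh x+y^2\cosh x$. Hence, for $t<\tau$,
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\eta\,a_t^\top\Sigma(a_t-a^*)+(\log T)^C\eta^2\kappa(1+d_t).$$
Both $\eta\kappa$ and $n\eta^2$ are at most $T^{-\mu/2}$. The last term is therefore at most $\eta d_t/4+\kappa/n$.

Let $a^\circ=a^*$ if $\kappa<\ell$, and let $a^\circ=0$ otherwise. In both cases
$$\|a^\circ\|_1\le\kappa,\qquad\eta\,(a^*-a^\circ)^\top\Sigma(a^*-a^\circ)\le M\kappa/n .$$
Put $\Psi_t=\Phi_t-\theta_t^\top a^\circ$. Since
$$(a_t-a^\circ)^\top\Sigma(a_t-a^*)\ge\tfrac12d_t-\tfrac12(a^*-a^\circ)^\top\Sigma(a^*-a^\circ),$$
we obtain
$$\mathbb E_t\Psi_{t+1}\le\Psi_t-\eta d_t/4+C\kappa/n\qquad\text{for }t<\tau.$$
Also, $\|\theta_{\tau\wedge n}\|_\infty\le\log(4p\kappa\log^4T)+1\lesssim\log T$. Summing up to time $\tau\wedge n$ gives
$$\mathbb E\Phi_{\tau\wedge n}+\frac{\ell}{4n}\,\mathbb E\sum_{t<\tau\wedge n}d_t\lesssim\kappa\log T .$$
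Recall that $\kappa\le\ell$. By Markov's inequality, with probability $1-O(\log^{-3}T)$,
$$\tau>n\qquad\text{and}\qquad\frac1n\sum_{t<n}d_t\le\log^4T .$$
On this event, convexity gives the bounds on $\|\hat a\|_1$ and $\|\hat a\|_2$.

For the residual, (2) gives
$$\Sigma\hat a-e=-\frac{\theta_n}{\ell}-\frac1n\sum_{t<n}(Y_{t+1}-\Sigma)a_t .$$
On the same event, the first term has maximum norm $\lesssim(\log T)/\ell$. Each coordinate of the sum, stopped at $\tau$, is a martingale with increments $\lessapprox\kappa\le\sqrt n$. By (6), its predictable variation on the event is $\lessapprox n$. Freedman's inequality and a union bound show that the second term has maximum norm $\lessapprox n^{-1/2}\le1/\ell$, outside a further event of negligible probability. ∎

## C Proof of Theorem 1

We work under the independent law of Lemma 1, and write $Z_l=S_l-\Sigma_l$ on each segment. Steps 1–3 concern Algorithm 1.

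Let $\mathcal S$ be the set of nonzero columns of the symmetric matrix $\Delta$, so that $|\mathcal S|\le4s$. The operator norm of $\Delta$ is at most $M$. For every vector $x$,
$$\|\Delta x\|_2\le M\|x_{\mathcal S}\|_2,\qquad\|\Delta x\|_1\lesssim\bar R\,\|x_{\mathcal S}\|_2 . \tag{7}$$
The second bound combines $\|\Delta x\|_1\le\|\Delta\|_1\|x_{\mathcal S}\|_\infty$ with $\|\Delta x\|_1\le|\mathcal S|^{1/2}\|\Delta x\|_2$.

**1. The initial estimator.** Put $\delta=\sqrt{\bar R/T}$, so that $s\delta\le T^{-\mu/2}$ by (1). Let $v$ be a fixed vector with $\|v\|_2\lesssim1$ and $\|v\|_1\lesssim\bar R$. Each entry of $Z_lv$ or $Z_l^\top v$ is an average of $n$ independent centered variables. These have variance $\lessapprox1$ by (3), and size $\lessapprox\bar R\lessapprox\sqrt n$ because $\bar R^3\le T$. By Bernstein's inequality, all these entries are $\lessapprox\delta$, except with negligible probability.

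By (7), this applies to the columns of $I$, $\Delta\Sigma_1$ and $\Delta\Sigma_2$. It also gives $\|Z_1\Delta Z_2\|_\infty\lessapprox s\delta^2\le\delta$, since $\|\Delta\|_1\le4Ms$. For any matrix $D$,
$$S_1DS_2-S_2+S_1=\Sigma_1(D-\Delta)\Sigma_2+\mathcal Z(D), \tag{8}$$
where
$$\mathcal Z(D)=Z_1-Z_2+Z_1D\Sigma_2+\Sigma_1DZ_2+Z_1DZ_2 .$$
Hence $\Delta$ is feasible when $C_1$ is large.

Put $E=\hat\Delta-\Delta$. Since $\|\hat\Delta\|_1\le\|\Delta\|_1$, at least half of the $\ell_1$ norm of $E$ lies on the support of $\Delta$. Thus $\|E\|_1^2\le16s\|E\|_2^2$. We also have $\|S_1ES_2\|_\infty\le2\lambda$ and $\|S_1ES_2-\Sigma_1E\Sigma_2\|_\infty\lessapprox\delta\|E\|_1$. Therefore
$$\frac{\|E\|_1^2}{16sM^2}\le\langle E,\Sigma_1E\Sigma_2\rangle\le2\lambda\|E\|_1+(\log T)^C\delta\|E\|_1^2 .$$
The last term can be absorbed on the left, which gives
$$\|E\|_1\lessapprox s\sqrt{\bar R/T},\qquad\text{and in particular }\|E\|_1\le1 . \tag{9}$$

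**2. The direction.** The definitions imply $\ell_*\wedge\sqrt{s_v}=B_0$ and $\ell_*^2\le T^{1-\mu}/B_0$. Moreover,
$$(1+\|\Sigma_1^{-1}e_i\|_1)(1+\|\Sigma_2^{-1}e_j\|_1)\lesssim\sqrt{s_v}.$$
So Lemma 2 applies to all $2(Q+1)\lesssim\log T$ runs. Its conclusions hold for all of them with probability $1-O(\log^{-2}T)$. We have
$$\Sigma_1V\Sigma_2-e_ie_j^\top=\sum_{q=0}^Q\Sigma_1(\hat a_q-\hat a_{q-1})(\Sigma_2\hat b_{Q-q}-e_j)^\top+(\Sigma_1\hat a_Q-e_i)e_j^\top .$$
The $q$th summand has maximum norm $\lessapprox2^{-q}2^{-(Q-q)}$, and the last term has maximum norm $\lessapprox2^{-Q}$. Hence
$$\|\Sigma_1V\Sigma_2-e_ie_j^\top\|_\infty\lessapprox1/\ell_* . \tag{10}$$

Each summand $uv^\top$ of $V$ satisfies $\|u\|_2,\|v\|_2\lessapprox1$, $\|u\|_1\lessapprox\kappa_1$ and $\|v\|_1\lessapprox\kappa_2$. Here $\kappa_1,\kappa_2\ge1$ and
$$\kappa_1\kappa_2\lesssim2^Q\wedge\sqrt{s_v}\le B_0 . \tag{11}$$

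**3. The final error.** By (8),
$$\tilde\Delta_{ij}-\Delta_{ij}=\langle e_ie_j^\top-\Sigma_1V\Sigma_2,\ E\rangle-\langle V,\mathcal Z(\hat\Delta)\rangle .$$
By (9) and (10), the first term is $\lessapprox s\sqrt{\bar R/T}/\ell_*=\sqrt{B_0/T}$ in absolute value.

For the second term, condition on the first two segments and fix a summand $uv^\top$ of $V$. The window on segment 3 satisfies $B\ge B_0$ and $B^{1/\gamma}\ge\bar R$. By (11), $|u|_B,|v|_B\lessapprox1$. We use (3) to show that each part of $u^\top\mathcal Z(\hat\Delta)v$ has $L_2$ norm $\lessapprox n^{-1/2}$.

- By (11), one of $|u|_{\sqrt B}$ and $|v|_{\sqrt B}$ is $\lessapprox1$. This handles $u^\top Z_1v$ and $u^\top Z_2v$.
- By (7) and (9), $|\hat\Delta x|_{B^{1/\gamma}}+|\hat\Delta^\top x|_{B^{1/\gamma}}\lesssim\|x\|_2$ for all $x$. This handles $u^\top Z_1\hat\Delta\Sigma_2v$ and $u^\top\Sigma_1\hat\Delta Z_2v$.
- Given $Z_2$, the $L_2$ norm of $u^\top Z_1\Delta Z_2v$ is $\lessapprox n^{-1/2}\|(Z_2v)_{\mathcal S}\|_2$ by (7). Moreover $\mathbb E\|(Z_2v)_{\mathcal S}\|_2^2\lessapprox s/n\lessapprox1$, because $B\lessapprox s$ and $s^2\le T$.
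- By independence of $Z_1$ and $Z_2$, $\|u^\top Z_1EZ_2v\|_{L_2}\lessapprox\|E\|_1/n\le1/n$.

Sum over the $Q+1$ summands and apply Chebyshev's inequality. The total error is $\lessapprox\sqrt{(B_0+\bar R^\gamma)/T}$ with probability $1-O(\log^{-2}T)$. When Algorithm 1 is used, $B_0+\bar R^\gamma=B_{\mathcal C}$.

**4. Algorithm 2.** In this case $s_v\le\bar R^2$, so $s_v^{5/2}\le\bar R^5\le s^2\bar R\le T^{1-\mu}$. The vector $a^*=\Sigma_1^{-1}e_i$ has at most $2s_v$ nonzero entries, and $\|a^*\|_1\lesssim\sqrt{s_v}$.

Put $\delta=s_v^{1/4}T^{-1/2}$. The Bernstein bound of Step 1, with $\sqrt{s_v}$ in place of $\bar R$, shows that $a^*$ is feasible and $\|Z_1\|_\infty\lessapprox\delta$. For $E=\check a-a^*$ we obtain, as before,
$$\|E\|_1^2/s_v\lesssim E^\top\Sigma_1E\lessapprox\delta\|E\|_1+\delta\|E\|_1^2 .$$
Since $s_v\delta\le T^{-\mu/2}$, this gives $\|E\|_1\lessapprox s_v^{5/4}T^{-1/2}$ and $\|E\|_1\le1$.

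Lemma 2 applies to $\hat b$, because $\ell^3=s_v^{5/2}\le T^{1-\mu}$. The error for series 1 equals
$$(e_j-\Sigma_1\hat b)^\top E-\hat b^\top Z_1\check a .$$
The first term is $\lessapprox s_v^{5/12}T^{-1/2}$ in absolute value. On segment 3 we have $|\hat b|_B\lessapprox1$ and $|\check a|_{B^{1/\gamma}}\lesssim1$. By (3), the second term has conditional $L_2$ norm $\lessapprox\sqrt{s_v^{\gamma'}/T}$. Series 2 is treated in the same way. Chebyshev's inequality finishes the proof, since $s_v^{5/6}\le s_v^{\gamma'}\le B_{\mathcal C}$ when Algorithm 2 is used. ∎

## D Facts about the construction

From here on, $\Delta$ is again the $p\times p$ difference $F_1^{-1}-F_2^{-1}$.

**Fact S1.** *Both designs have eigenvalues in $[0.8,1.2]$. There is $\tau\in[0,2\|\beta\|_2^2]$ such that*
$$\Delta_{ij}=\mp\frac{\bar\beta}{99(1-\tau)},$$
*with the minus sign in design I and the plus sign in design II. The following upper bounds hold.*

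| Design | $\lVert\Delta\rVert_0$ | $\lVert v^*\rVert_0$ | $\lVert\Delta\rVert_1$ |
|---|---|---|---|
| I | $2(r+\lVert\beta\rVert_0)+3$ | $k+r+2$ | $\sqrt r$ |
| II | $2(k+r)+3$ | $r+\lVert\beta\rVert_0+2$ | $\sqrt k$ |

*Proof.* The operator norm of $G_\beta-I$ is at most $c+\|x\|_2\le0.2$. Hence that of $G_\beta^{-1}-I$ is at most $1/4$.

Outside row and column $j$, the matrix $G_\beta^{[j]}$ is the Schur complement of the $(j,j)$ entry of $G_\beta$. Its inverse is therefore $G_\beta^{-1}$ with row and column $j$ replaced by $e_j$. The same holds for $i$. Interlacing gives the remaining eigenvalue bounds.

Put $y=\beta-c\bar\beta e_i$ and $z=(w-ce_j)/(1-c^2)$. Then $G_0y=x$, $G_0z=w$ and $w^\top y=x^\top z=0$. Let
$$\tau=(x^\top y)(w^\top z)=\frac{\|\beta\|_2^2-c^2\bar\beta^2}{1-c^2}.$$
Direct multiplication verifies
$$G_\beta^{-1}=G_0^{-1}+\frac{(w^\top z)yy^\top+(x^\top y)zz^\top-yz^\top-zy^\top}{1-\tau}.$$
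Its $(i,j)$ entry is $-y_iz_j/(1-\tau)=-\bar\beta/\{99(1-\tau)\}$.

Column $i$ is supported on $\{i,j\}\cup K\cup W$. Column $j$ is supported on $\{i,j\}\cup W\cup\operatorname{supp}\beta$, and its restriction to $K$ is $-z_j\beta/(1-\tau)$. In design I, $\Delta$ consists of row and column $j$ of $G_\beta^{-1}-I$. In design II, $-\Delta$ consists of row and column $i$ of that matrix. This gives the bounds on $\|\Delta\|_0$ and $\|v^*\|_0$.

Finally, the Cauchy–Schwarz inequality gives $\|\Delta\|_1\le\frac12\sqrt{r+2}+\frac14\|\beta\|_1\le\sqrt r$ in design I, and $\|\Delta\|_1\le\frac12\sqrt{k+r+2}\le\sqrt k$ in design II. ∎

The next lemma shows that the notched data are essentially no more informative than a normal means experiment with a common random shift.

**Lemma S1.** *There is a constant $c_1\in(0,1/20]$, depending only on $\omega$, with the following property. Let $r\le k\le T^{2/3}$, and put*
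$$\sigma=c_1r^{1/4}T^{-1/2},\qquad\sigma_0=c_1k^{1/4}T^{-1/2},\qquad Z\sim\mathcal N(\beta,\ \sigma^2I_K+\sigma_0^2uu^\top).$$
*For either design there is a randomized map of $Z$, not depending on $\beta$, whose output is within total variation distance $1/8$ of the notched data whenever $\|\beta\|_1\le1/10$ and $\|\beta\|_\infty\le2\sigma$.*

*Proof.* **1. Diagonalization.** The data are the first $T$ values of the version of (4) in which time is taken modulo $T+2$. It suffices to simulate that version. Apply in time the real orthogonal transform that diagonalizes the circulant covariance of the factors. We obtain independent vectors with laws
$$\mathcal N\big(0,\ F_l+f_t(kuu^\top+rww^\top)\big),\qquad l=1,2,\quad t=1,\dots,T+2 .$$
Here $f_t=f(2\pi t/(T+2))$. The function $f(\lambda)$ equals $4(\cos\lambda-\cos\omega)^2$ for $0<\omega<\pi$, and $2-2\cos(\lambda-\omega)$ otherwise.

In each case, $f(\lambda)$ is at least a constant times the squared distance from $\lambda$ to $\pm\omega+2\pi\mathbb Z$. Comparison with an integral gives
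$$\sum_t\frac1{1+bf_t}\lesssim\frac T{\sqrt b}\qquad\text{for }1\le b\le T. \tag{12}$$

**2. Conditioning.** In each of these vectors, the coordinates outside $K$ have a joint law that does not depend on $\beta$. Let $X_O$ be the subvector on $O=\{j\}\cup W$, and let $\Lambda$ be its covariance. Then $\Lambda\succeq0.8I+rf_tww^\top$. Hence $\zeta_{lt}=w^\top\Lambda^{-1}X_O$ has variance
$$\kappa_{lt}=w^\top\Lambda^{-1}w\le(0.8+rf_t)^{-1}.$$
Coordinate $i$ is independent of $X_O$. Condition on the coordinates outside $K$, and subtract from $X_K$ its regression on $X_i$, which is $cX_iu$ or $0$. For each of $G_\beta$, $G_\beta^{[i]}$ and $G_\beta^{[j]}$, the result has law
$$\mathcal N\big(\zeta_{lt}\,x,\ I_K+(kf_t-c^2)uu^\top-\kappa_{lt}xx^\top\big).$$

Now delete the term $\kappa_{lt}xx^\top$ from every covariance. By (12), the Kullback–Leibler divergence between the old and new joint laws is
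$$\lesssim\sum_{l,t}\kappa_{lt}^2\|x\|_2^4\lesssim\frac{T\|\beta\|_2^4}{\sqrt r}\le c_1^2 .$$
The last step uses $\|\beta\|_2^2\le\|\beta\|_1\|\beta\|_\infty\le\sigma$. For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/16$.

**3. Sufficiency.** Conditionally, the modified experiment is a Gaussian linear model for $\beta$ with known covariance. Its information matrix is $\mathcal I_\perp(I_K-uu^\top)+\mathcal I_uuu^\top$, where
$$\mathcal I_\perp=\sum_{l,t}\zeta_{lt}^2,\qquad\mathcal I_u=(1-c^2)^2\sum_{l,t}\frac{\zeta_{lt}^2}{1-c^2+kf_t}.$$
By (12), $\mathbb E\mathcal I_\perp\lesssim T/\sqrt r$ and $\mathbb E\mathcal I_u\lesssim T/\sqrt k$. For small $c_1$, Markov's inequality shows that with probability at least $15/16$,
$$\mathcal I_\perp^{-1}\ge\sigma^2\qquad\text{and}\qquad\mathcal I_u^{-1}\ge2\sigma_0^2\ge\sigma^2+\sigma_0^2 .$$

The map first draws the coordinates outside $K$. On the event just displayed, it adds independent Gaussian noise to $Z$ to produce the generalized least squares estimator of $\beta$. This statistic is sufficient, so the remaining data can be drawn without knowing $\beta$. Off the event, the output is arbitrary. The total error is at most $1/16+1/16$. ∎

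## E Proofs of Propositions 1–3

By Lemma S1, two priors on admissible $\beta$ give data laws within total variation distance $1/2$ whenever they give laws of $Z$ within distance $1/4$.

**Proof of Proposition 1.** Use design I with $r=1$, and compare $\beta=0$ with $\beta=\sigma_0u/4$. The latter has $\|\beta\|_1\le c_1/4$ and $\|\beta\|_\infty\le\sigma$, so it is admissible. The two laws of $Z$ differ by a shift of at most a quarter of a standard deviation, so their distance is less than $1/4$. Fact S1 gives membership in the class and a gap of at least $\sigma_0/396$. ∎

**Proof of Proposition 2.** Put
$$s'=k^{3/4}r^{-1/4},\qquad\vartheta=\frac{(kr)^{-1/4}}L,\qquad\theta=\frac{\sigma\vartheta}L .$$
Then $k\vartheta=s'/L$, $\theta\sqrt k=\sigma_0/L^2$ and $\sigma s'=\sigma_0\sqrt k\le c_1$.

**1. Two measures with matching moments.** Let $b_h$, $|h|\le L$, be the Lagrange weights for evaluating at $\vartheta$ a polynomial of degree at most $2L$ from its values at $-L,\dots,L$. Then $\sum_hb_h=1$ and $b_0>0$. For $h\ne0$,
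$$|b_h|=\frac{\vartheta\prod_{q=1}^L(q^2-\vartheta^2)}{|h-\vartheta|\,(L+h)!\,(L-h)!}\le\frac{2\vartheta}{|h|}.$$
Thus $\epsilon=\sum_{h\ne0}|b_h|\le4\vartheta(1+\log L)$. Writing $\delta_x$ for a point mass, define the probability measures
$$\pi_0=\frac{\sum_hb_h^+\delta_{\sigma h/L}}{\sum_hb_h^+},\qquad\pi_1=\frac{\delta_\theta+\sum_hb_h^-\delta_{\sigma h/L}}{\sum_hb_h^+}.$$
Both are supported on $[-\sigma,\sigma]$, and their first $2L$ moments agree. Moreover, $\pi_0$ puts mass at most $\epsilon$ away from $0$, and $\pi_1$ puts mass at most $\epsilon$ away from $\theta$.

Expand the Gaussian density in Hermite polynomials and apply the Cauchy–Schwarz inequality. This bounds the total variation distance between $\pi_0*\mathcal N(0,\sigma^2)$ and $\pi_1*\mathcal N(0,\sigma^2)$ by $(\sum_{q>2L}1/q!)^{1/2}$, which is negligible.

**2. The priors.** Under the first prior, the coordinates of $\beta$ are i.i.d. from $\pi_0$. Under the second, the coordinates of $\beta+\theta\mathbf 1_K$ are i.i.d. from $\pi_1$. Write $Z=\beta+\sigma N+\sigma_0N_0u$, with $N$ and $N_0$ independent and standard normal. Under the second prior,
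$$Z=(\beta+\theta\mathbf 1_K+\sigma N)+(\sigma_0N_0-\theta\sqrt k)\,u .$$
By Step 1 and $k\le T$, the first bracket is negligibly far in law from $\beta+\sigma N$ under the first prior. The second bracket is shifted by $L^{-2}$ standard deviations. So the two laws of $Z$ are at distance $o(1)$.

**3. Sparsity and separation.** Under both priors, $\|\beta\|_\infty\le2\sigma$ and $\mathbb E\|\beta\|_0\le k\epsilon=o(s')$. The two means of $\bar\beta$ differ by $\sigma_0/L^2$. Its variance is at most $4\sigma^2\epsilon$, and
$$\frac{4\sigma^2\epsilon}{(\sigma_0/L^2)^2}\lesssim L^4r^{1/4}k^{-3/4}\le L^4k^{-1/2}\le L^{-1}.$$
Condition each prior on the event that $\|\beta\|_0\le s'$ and that $\bar\beta$ is within $\sigma_0/(5L^2)$ of its mean. This event has probability $1-o(1)$, so the laws of $Z$ remain at distance $o(1)$.

On the resulting supports, $\|\beta\|_1\le2\sigma s'\le1/10$, so Lemma S1 applies. The values of $\bar\beta$ on the two supports differ by at least $3\sigma_0/(5L^2)$. Also, $|\bar\beta|\le\|\beta\|_1/\sqrt k\le2\sigma_0$ and $\tau\le\sigma\le T^{-1/3}$. The factor $1-\tau$ in Fact S1 therefore changes $\Delta_{ij}$ by $o(\sigma_0/L^2)$. The gap is at least $\sigma_0/(200L^2)$. ∎

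**Proof of Proposition 3.** Use design I with $r=k$ and $\beta=\theta u$, where $\theta$ is $0$ or $\frac1{10}\sqrt{k/T}$. Then $\|\beta\|_1\le1/10$. Let $F_l^0$ be the value of $F_l$ at $\theta=0$. Independently for each $l$ and $t$, draw
$$X_{l,t}=N+b\,(\chi\mathbf 1_K+\chi'\mathbf 1_W)$$
from three independent ingredients:

- $N\sim\mathcal N\big(0,F_l^0-\frac12(uu^\top+ww^\top)\big)$, which is well defined because $F_l^0\succeq0.8I$.
- $b$ is Bernoulli with mean $1/(2k)$.
- $\chi$ and $\chi'$ are uniform signs with $\mathbb E\chi\chi'=\varrho=2(1-c^2)\theta$.

The covariance is $F_l^0+(1-c^2)\theta(uw^\top+wu^\top)=F_l$. Assumption 1 holds, since $\delta_{q,\nu}(0)\le4\sqrt q$ and there is no dependence at positive lags.

The parameter enters only through the signs, and these matter only when $b=1$. The Kullback–Leibler divergence between the two data laws is therefore at most $2T\varrho^2/(2k)\le0.04$. Pinsker's inequality gives the total variation bound.

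Fact S1 gives membership in the class and a gap of at least $\sqrt{k/T}/990$. Finally, $\|v^*\|_1=\|G_\beta^{-1}e_i\|_1\le\frac54\sqrt{2k+2}\le\frac52\sqrt k$. Hence $s_{\rm tot}\le\frac52k+6k+5\le14k$. ∎

## F Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** The upper bound is Theorem 1, applied to the real and imaginary parts. For the lower bound it suffices to treat each summand of $B_{\mathcal C}$ separately. Note that $\mathcal G\subset\mathcal P$.

Proposition 1 with $k=1$ gives $\mathcal R(\mathcal G)\gtrsim T^{-1/2}$. This settles any summand of size $O(L^5)$. We may therefore assume that the integer $k$ chosen below is at least $L^{10}$ in cases 1 and 2, and at least $1$ in case 3.

**1. The term $B_0$.** Apply Proposition 2 in design I with
$$k=\lfloor B_0^2/100\rfloor,\qquad r=k\wedge\lceil\bar R^2/100\rceil .$$
By (1), $k\le T^{2/3}$. We have $k+r+2\le4k\le s_v$, $\sqrt r\le R$ and $r\le s/50$. If $r=k$, then $k^{3/4}r^{-1/4}\le r$. Otherwise
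$$k^{3/4}r^{-1/4}\le B_0^{3/2}\bar R^{-1/2}/10\le s/10 .$$
By Fact S1, all the pairs lie in $\mathcal G$. The gap is of order $\sqrt{B_0/T}\,L^{-2}$.

**2. The term $s_v^{5/6}\wedge\bar R$.** Apply Proposition 2 in design II with
$$k=\lfloor(s_v^{5/6}\wedge\bar R)^2/100\rfloor,\qquad r=k\wedge\lceil s_v/100\rceil .$$
Then $k\le s\le\sqrt T$, $2(k+r)+3\le7k\le s$ and $\sqrt k\le R$. As in case 1, $r\le s_v/50$ and $k^{3/4}r^{-1/4}\le s_v/10$. By Fact S1, all the pairs lie in $\mathcal G$. The gap is of order $\sqrt{(s_v^{5/6}\wedge\bar R)/T}\,L^{-2}$.

**3. The term $s_v\wedge\bar R^2$.** Apply Proposition 3 with $k=\lfloor(s_v\wedge\bar R^2)/100\rfloor\le\sqrt T$. Both pairs lie in $\mathcal P$, and the gap is of order $\sqrt{(s_v\wedge\bar R^2)/T}$.

In every case the construction uses at most $k+r+2\le T\le p$ channels. ∎

**Proof of Corollary 1.** We have $\mathcal C_S\subset\mathcal P(S,S,\infty)$. This class satisfies (1) and has $B_{\mathcal P}\le2S$, so Theorem 1 gives the upper bound. Proposition 3 with $k=\lfloor S/14\rfloor$ gives the lower bound. ∎
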